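# COVERING PROBLEMS ON MATRICES WITHOUT LONG CYCLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A (0,1)-matrix is totally-balanced when it has no cycle submatrix of order three or more, and its minimum cost covering problem is then solved by a greedy algorithm. We ask what remains when only the cycle submatrices of order greater than $k$ are excluded. Already for $k=3$ the linear programming relaxation can be inexact, and the greedy algorithm can be off by an arbitrarily large factor for every ordering of the rows. We show that nevertheless, for every fixed $k$, the covering problem with nonnegative costs can be solved exactly in polynomial time, with or without penalties for uncovered rows. The degree of the polynomial depends on $k$, and under the Exponential Time Hypothesis it cannot be $o(k)$. As an application, a minimum weight dominating set can be found in polynomial time in chordal graphs whose induced suns have bounded order.

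KEY WORDS & PHRASES: *Integer programming, set covering, totally-balanced matrices, induced cycles, separators*

## 1. INTRODUCTION

Let $A=(a_{ij})$ be an $n\times m$ (0,1)-matrix, and let $G$ be the bipartite graph which joins row $i$ to column $j$ whenever $a_{ij}=1$. A *cycle submatrix of order* $\ell\ge3$ is an $\ell\times\ell$ submatrix whose rows and columns induce a cycle in $G$. For $k\ge2$, let $\mathcal T_k$ be the class of matrices without a cycle submatrix of order greater than $k$. Equivalently, every induced cycle of $G$ has at most $2k$ vertices. The members of $\mathcal T_2$ are the *totally-balanced* matrices.

Given $c\ge0$ and $d\ge0$, we consider the *covering problem*

$$\min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^m\} \tag{1.1}$$

and its version with penalties,

$$\min\{cx+dz \mid Ax+z\ge 1,\ x\in\{0,1\}^m,\ z\in\{0,1\}^n\}. \tag{1.2}$$

HOFFMAN, KOLEN & SAKAROVITCH [13] solve both problems on $\mathcal T_2$. They order the rows so that the dual program $\max\{\sum_i y_i\mid yA\le c,\ 0\le y\le d\}$ is solved by making $y_1,y_2,\dots$ in turn as large as possible. Their ordering is justified by growing a chain of rows and columns which can never close up into a cycle. This argument needs cycles of every order to be absent, and it suggests a question. Are (1.1) and (1.2) still tractable when only the long cycles are absent?

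The method itself does not survive even the first step.

EXAMPLE 1.3. Let $p\ge2$, let $I$ and $E$ be the identity and all-ones matrices of order $p$, and put

$$A_p=\begin{bmatrix} I&E\\ E&I\end{bmatrix}.$$

A cycle submatrix with three columns in the right half could use no row of the upper half, and these columns would then contain at most one 1 each. So a cycle submatrix has at most two columns in the right half, and likewise in the left half. With two in each half it would be disconnected. Hence $A_p\in\mathcal T_3$.

For unit costs, (1.1) has value 2, whereas $x_j=1/(p+1)$ is a fractional solution of smaller value. Now take any ordering of the rows; by symmetry its first row is in the upper half. Let $d_i=1$ on this row and on the lower half, and $d_i=0$ elsewhere. Let $c_j=p$ on the left half and $c_j=1$ on the right half. The greedy dual solution has value 1, whereas $y_i=1$ on the lower half gives the value $p$. □

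We prove that the answer to the question is nevertheless yes:

*For every fixed $k$, problems* (1.1) *and* (1.2) *can be solved in polynomial time for $A\in\mathcal T_k$.*

Section 2 presents the algorithm and derives its correctness from a decomposition property. It also shows that, under the Exponential Time Hypothesis, the exponent has to grow with $k$. Section 3 proves the decomposition property and gives an application to chordal graphs. Our exponent is very large, and we treat only right-hand sides equal to one.

We know of no earlier polynomial algorithm for $\mathcal T_k$, even for $k=3$. Balanced matrices (BERGE [3]) admit no cycle submatrix of odd order. Algorithms for bounded mim-width do not apply, since this width is unbounded already on $\mathcal T_2$ (BRAULT-BARON, CAPELLI & MENGEL [4]). LANZINGER [14] extends the nest orderings of totally-balanced matrices by eliminating $w$ columns at a time, and solves satisfiability problems in this way. By his Lemma 4.2 the resulting matrices lie in $\mathcal T_{w+1}$, but the matrices $A_p$ require $w\ge p-1$.

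The closest work concerns independent sets and sparse induced subgraphs. For graphs whose induced cycles have bounded length, GARTLAND et al. [10] obtain quasi-polynomial algorithms. When the length is at most four, ABRISHAMI et al. [1] obtain polynomial ones, by a dynamic program over *containers* of separators. Our algorithm adapts that dynamic program; what is new is the proof that polynomially many containers suffice for covering, for every $k$. Other borrowed ideas are credited where they are used.

## 2. THE ALGORITHM

Appending a unit column of cost $d_i$ for each row $i$ turns (1.2) into (1.1) and creates no cycle. We therefore consider only (1.1), and assume that $A$ has no zero row.

Let $R$ and $C$ be the sets of rows and columns. We identify a set $S$ of vertices of $G$ with the subgraph it induces. The vertices outside $S$ with a neighbor in $S$ form $N(S)$, and $N[S]=S\cup N(S)$. A *cover* is a set $X\subseteq C$ with $N(X)=R$. For $T\subseteq R$, let $Z(T)$ be the set of columns adjacent to every row of $T$.

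A set of columns $Y$ *precedes* $Y'$ if it is cheaper, or if the costs are equal and $\sum_{j\in Y}2^j<\sum_{j\in Y'}2^j$. This is a linear order, and it is preserved when the same new columns are added to both sets.

Let $\kappa=k^{O(k^4)}$ be the constant specified in Section 3. A *guess* $g=(J,\mathcal P)$ consists of a set $J$ of at most $\kappa$ columns and a set $\mathcal P$ of at most $\kappa$ pairs of rows. It is *correct* for a cover $X$ if $J\subseteq X$ and no column of $X$ covers both rows of a pair in $\mathcal P$. (Deciding on pairs of rows in this way is familiar from RYAN & FOSTER [17].) Put

$$S(g)=N[J]\cup\bigcup_{T\in\mathcal P}Z(T). \tag{2.1}$$

If $g$ is correct for $X$, then $S(g)\cap X=J$. The components of $G-S(g)$ are the *pieces* of $g$. The algorithm keeps a set of columns $Y(K)\subseteq K$ for every set $K$ which is a piece of some guess.

ALGORITHM C

```
begin for every piece K
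      do if K contains a row then Y(K) := K ∩ C else Y(K) := ∅ fi
      od;
      for round := 1 step 1 to n+m
      do for every guess g = (J,P)
         do Y_g := J ∪ (union of Y(K) over the pieces K of g)
         od;
         for every piece K and every guess g
         do if Y_g ∩ K covers the rows of K and precedes Y(K)
            then Y(K) := Y_g ∩ K
            fi
         od
      od;
      output the union of Y(K) over the components K of G
end
```

The components of $G$ are the pieces of the empty guess.

EXAMPLE 2.2. In $A_p$, let $X$ be the left half of the columns. Let $J$ consist of one column of $X$, and let $\mathcal P$ consist of one pair of upper rows. This guess is correct for $X$. It removes all lower rows and all right columns, and its pieces are $p-1$ single edges. □

For the analysis let $X$ be the cover which precedes all others. A piece is called *correct* if it belongs to a guess which is correct for $X$.

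PROPERTY 2.3. If $K$ is a correct piece, then $X\cap K$ is the first among the sets of columns of $K$ which cover the rows of $K$.

PROOF. Let $K$ be a piece of the correct guess $g=(J,\mathcal P)$. A row $i\notin S(g)$ has a neighbor $j\in X$. As $i\notin N(J)$, we have $j\notin J$, so $j\notin S(g)$ and $j$ lies in the same piece as $i$. Thus the rows of each piece of $g$ are covered by the part of $X$ inside it, and the rows of $S(g)$ are covered by $J$. If $X\cap K$ is replaced by another subset of $K$ which covers the rows of $K$, the result is again a cover, and it cannot precede $X$. □

The hypothesis on $A$ enters only through the next property, which is proved in Section 3.

PROPERTY 2.4. If $A\in\mathcal T_k$, then there is a family of nonempty connected sets, called *regions*, such that

1. every component of $G$ is a region;
2. for every region $D$ containing a row there is a guess $g$, correct for $X$, such that each piece of $g$ which meets $D$ lies in a region with fewer vertices than $D$.

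The algorithm does not have to find the regions.

PROPERTY 2.5. Let $A\in\mathcal T_k$ and let $D$ be a region. From the end of round $|D|$ on, $Y(K)=X\cap K$ for every correct piece $K\subseteq D$.

PROOF. We use induction on $|D|$. If $D$ contains no row, then $Y(K)=\emptyset=X\cap K$ throughout, by Property 2.3.

Otherwise take $g$ from Property 2.4. By induction, at the start of round $|D|$ we have $Y(K')=X\cap K'$ for all pieces $K'$ of $g$ which meet $D$. Since $S(g)\cap X=J$, the set $Y_g$ computed in this round satisfies $Y_g\cap D=X\cap D$. So $X\cap K$ is offered to every correct piece $K\subseteq D$. The current $Y(K)$ covers the rows of $K$. By Property 2.3 it either equals $X\cap K$ or is replaced by it, and it never changes afterwards. □

THEOREM 2.6. *For $A\in\mathcal T_k$ and nonnegative costs, problems* (1.1) *and* (1.2) *can be solved with $(n+m)^{f(k)}$ operations, where $f(k)=k^{O(k^4)}$. The costs are only added and compared.*

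PROOF. Property 2.5, applied to the components of $G$, shows that the output is $X$. There are $(n+m)^{O(\kappa)}$ guesses, each with at most $n+m$ pieces. □

The exponent cannot be made independent of $k$.

THEOREM 2.7. *Problem* (1.1) *with unit costs and $A\in\mathcal T_k$ is* W[1]*-hard for the parameter $k$. Under the Exponential Time Hypothesis it cannot be solved in time $h(k)(n+m)^{o(k)}$ for any computable function $h$.*

PROOF. Both statements hold, with parameter $q$, for the problem of finding a clique with one vertex in each of $q$ given disjoint vertex classes $V_1,\dots,V_q$ (see CHEN et al. [5]). Take the vertices as columns. Take as rows the sets $V_a$, and the sets $(V_a\setminus\{u\})\cup(V_b\setminus\{w\})$ for nonadjacent $u\in V_a$, $w\in V_b$, $a\ne b$. The covers with at most $q$ columns are exactly the required cliques.

A row which meets $V_a$ contains all of $V_a$ except at most one vertex. Hence a cycle submatrix has at most three columns in each class, and the matrix belongs to $\mathcal T_{3q}$. □

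## 3. THE DECOMPOSITION

In this section $A\in\mathcal T_k$, and $X$ is an arbitrary fixed cover. A set of rows is *scattered* if no column of $X$ covers two of them. Put $\tau=2k^2$, and define the *closure* of $J\subseteq X$ by

$$\operatorname{cl}(J)=N[J]\cup\bigcup\{Z(T)\mid T\subseteq N(J),\ T\text{ scattered},\ |T|=\tau\}.$$

The closure increases with $J$, its rows are those of $N(J)$, and $\operatorname{cl}(J)\cap X=J$.

We show that the closure of a small set is contained in $S(g)$ for a correct guess $g$ (Lemma 3.3), and that closures of small sets provide balanced separators (Lemma 3.6). The regions will be the connected sets whose neighborhood lies in such a closure.

LEMMA 3.1. *Let $O$ be connected. An induced path whose ends lie in $N[O]$ and whose inner vertices do not has at most $2k-1$ vertices.*

PROOF. We may assume that the path has an inner vertex. Its ends are then nonadjacent and lie outside $O$. A shortest path between them through $O$ completes it to an induced cycle with at least one more vertex. □

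Call the sets $N[j]$ $(j\in C)$ and $Z(T)$ $(2\le|T|\le\tau)$ *basic*. For a probability distribution $\pi$ on basic sets, let $\pi(v)$ be the probability that a set drawn from $\pi$ contains the vertex $v$.

LEMMA 3.2. *For $0<\eta\le\frac12$ there is a positive integer $t(\eta)=(k/\eta)^{O(1)}$ with the following property. For every $\pi$, with probability at least $1-\eta$, the union of $t(\eta)$ independent samples from $\pi$ contains all vertices $v$ with $\pi(v)\ge\eta$.*

PROOF. We use the $\varepsilon$-net theorem of HAUSSLER & WELZL [12]. It states that, for a family of events of VC-dimension at most $e\geq1$, some $O((e/\eta)\log(e/\eta))$ independent samples meet all events of probability at least $\eta$, with probability at least $1-\eta$. Our events are $\{F\mid v\in F\}$, one for each vertex $v$.

The columns cannot realize all subsets of a set of $k+1$ rows, for this would give a cycle submatrix of order $k+1$. By the lemma of SAUER [18], the columns therefore have at most $(u+1)^k$ different neighborhoods within any $u$ rows. The same holds with rows and columns interchanged.

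Consider $e$ basic sets. They are defined by at most $e$ columns and $\tau e$ rows. Unless $v$ is one of these columns, its membership in the $e$ sets is determined by its side of $G$ and its neighbors among the defining vertices. If all $2^e$ membership patterns occur, then $2^e\le e+2(\tau e+1)^k$. So the VC-dimension is $O(k\log k)$. □

The next proof combines duality with $\varepsilon$-nets in the manner of ALON & KLEITMAN [2]. Put $\gamma=(k\tau)^{-2}$.

LEMMA 3.3. *For every $J\subseteq X$ there is a set $\mathcal P$ of at most $|J|^\tau t(\gamma)$ scattered pairs with $\operatorname{cl}(J)\subseteq N[J]\cup\bigcup_{T\in\mathcal P}Z(T)$.*

PROOF. For each column $v\in\operatorname{cl}(J)\setminus N[J]$ fix a scattered set

$$T(v)=\{r_1(v),\dots,r_\tau(v)\}\subseteq N(v)\cap N(J),$$

and for each $i$ a column $j_i(v)\in J$ covering $r_i(v)$. This column covers no other row of $T(v)$. Divide the columns $v$ into at most $|J|^\tau$ classes according to the sequence $j_1(v),\dots,j_\tau(v)$. It suffices to cover one class $W$, with sequence $j_1,\dots,j_\tau$, by $t(\gamma)$ sets $Z(T)$ of scattered pairs.

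Write $v\to w$ if $w$ covers at least two rows of $T(v)$; in particular $v\to v$. We claim that for any $v_1,\dots,v_k\in W$ there are $a\ne b$ with $v_a\to v_b$.

Suppose not, so that the $v_a$ are distinct. Choose distinct indices $i_1,\dots,i_k$ from $\{1,\dots,\tau\}$ uniformly at random, and let $i_{k+1}=i_1$. For $a\ne b$, the column $v_b$ covers $r_{i_a}(v_a)$ or $r_{i_{a+1}}(v_a)$ with probability at most $2/\tau$. Since $2k(k-1)<\tau$, there is a choice for which this happens for no $a\ne b$. Among the $2k$ distinct columns

$$j_{i_1},v_1,j_{i_2},v_2,\dots,j_{i_k},v_k,$$

the row $r_{i_a}(v_a)$ is then covered exactly by $j_{i_a}$ and $v_a$, and the row $r_{i_{a+1}}(v_a)$ exactly by $v_a$ and $j_{i_{a+1}}$. This is a cycle submatrix of order $2k$, a contradiction.

Let $\nu$ be any probability distribution on $W$. Applying the claim to $k$ independent samples, we see that two independent samples satisfy $v\to w$ with probability at least $k^{-2}$. Hence there are a column $v$ and a pair $T\subseteq T(v)$ with $\nu(Z(T))\ge\gamma$. By the minimax theorem there is a distribution $\pi$ on the sets $Z(T)$, $T$ a scattered pair, with $\pi(w)\ge\gamma$ for all $w\in W$. Now apply Lemma 3.2. □

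Given a nonempty vertex set $U$, call a set *large* if it contains more than half of $U$. Any two large sets intersect. The following is a form of the path argument of GYÁRFÁS [11].

LEMMA 3.4. *Every large connected set $H$ contains a connected set $Q$ of at most $2k-1$ vertices such that $N[Q]$ meets every large connected subset of $H$.*

PROOF. We first find an induced path with the last property. Start with $B_0=H$ and any $v_1\in H$. Suppose we have an induced path $v_1,\dots,v_p$ such that $N[v_p]$ meets $B_{p-1}$. If $H-N[\{v_1,\dots,v_p\}]$ has no large component, stop.

Otherwise let $B_p$ be its large component. It is a proper subset of the connected set $B_{p-1}$, so some $v_{p+1}\in B_{p-1}\setminus B_p$ has a neighbor in $B_p$. This vertex lies in $N[\{v_1,\dots,v_p\}]$ but not in $N[\{v_1,\dots,v_{p-1}\}]$, and it differs from $v_p$. So it extends the induced path. As the sets $B_p$ shrink, the process stops.

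Let $Q$ be a minimal subpath whose closed neighborhood meets every large connected subset of $H$. Suppose that it has at least three vertices, with ends $q$ and $q'$. By minimality, $H$ has large connected subsets $B$ and $B'$ which miss $N[Q-q]$ and $N[Q-q']$ respectively. Then $B$ meets $N[q]$ and $B'$ meets $N[q']$. Apply Lemma 3.1 with $O=B\cup B'$. □

An *atom* is a set $N[j]$ with $j\in X$, or a set $Z(T)$ with $T$ scattered and $|T|=\tau$. Since $X$ is a cover, every atom lies in the closure of at most $\tau$ columns of $X$. We now fix the constants

$$s=2k+1,\qquad L=12k,\qquad \delta=\frac{(2sL)^{-2\tau}}{3k\tau^2},\qquad \eta=\frac{\delta}{3L},\qquad t=t(\eta),\qquad \sigma=4t\tau .$$

LEMMA 3.5. *Let $\lambda$ be a nonnegative weight function on the vertices, of total weight at most $L$, such that $\lambda(F)\le\delta$ for every atom $F$. Then*

$$\sum_{i\in R,\ j\in C}a_{ij}\lambda(i)\lambda(j)\le\frac1{4s^2}.$$

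PROOF. Put $\mu(i)=\lambda(i)/L$ for $i\in R$. A *random row* equals $i$ with probability $\mu(i)$, and with the remaining probability it is a dummy without neighbors. Each column of $X$ covers a random row with probability at most $\delta$. Let $q$ be the probability that two independent random rows have a common neighbor in $X$. We bound $q$ by the sampling method of CLARKSON & SHOR [6].

Draw $u=\lfloor 1/(2\delta)\rfloor+2$ independent random rows $\rho_1,\dots,\rho_u$. Form a graph on $\{1,\dots,u\}$ by joining $a$ and $b$ if some column of $X$ covers $\rho_a$, $\rho_b$ and no other sample. A cycle of length $\ell$ in this graph gives a cycle submatrix of order $\ell$; its rows are distinct because their entries differ. So no cycle is longer than $k$.

By a theorem of ERDŐS & GALLAI [7], such a graph has at most $k(u-1)/2$ edges. On the other hand, each pair is joined with probability at least $q(1-(u-2)\delta)\ge q/2$. Hence $q\le 2k/u\le4k\delta$.

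Now draw $\tau$ independent random rows. Except with probability at most $2k\tau^2\delta$, no two of them have a common neighbor in $X$. In that case either one of them is the dummy, or they are distinct and scattered, and their common neighbors form an atom. Taking the expected weight of the set of common neighbors, we get

$$\sum_{j\in C}\frac{\lambda(j)}L\,\mu(N(j))^\tau\le\frac\delta L+2k\tau^2\delta\le 3k\tau^2\delta=(2sL)^{-2\tau}.$$

The weights $\lambda(j)/L$ add up to at most one. So Jensen's inequality gives

$$\sum_{j\in C}\frac{\lambda(j)}L\,\mu(N(j))\le(2sL)^{-2}.$$

Multiply by $L^2$. □

LEMMA 3.6. *For every $U\subseteq X$ there is a set $J\subseteq X$ with $|J|\le\sigma$ such that each component of $G-\operatorname{cl}(J)$ contains at most half of $U$.*

PROOF. If $|U|\le1$, take $J=U$. Let $|U|\ge2$ and suppose that the lemma fails. Say that a set has *rank* at most $a$ if it is a union of at most $a$ atoms. A set $S$ of rank at most $4t$ lies in the closure of at most $\sigma$ columns of $X$. Therefore $G-S$ has a large component $B(S)$. It has at least two vertices, and $S\subseteq S'$ implies $B(S')\subseteq B(S)$. We shall construct an induced path which violates Lemma 3.1.

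*Step 1. There is a vertex $x(S)$ for each set $S$ of rank at most $2t$ such that the following holds. If $S\subseteq S'$ both have rank at most $2t$, then $x(S)$ and $x(S')$ lie in a connected set $P(S,S')$ which avoids $S$ and has between $2$ and $6k$ vertices.*

Let $Q(S)\subseteq B(S)$ be given by Lemma 3.4. We distinguish two cases. In both we shall have $x(S)\in B(S)$, so a set $P(S,S')$ with a single vertex can be enlarged by a neighbor in $B(S)$.

Suppose first that, for all such $S\subseteq S'$, the distance between $Q(S)$ and $Q(S')$ in $G-S$ is at most $2k$. Let $x(S)$ be any vertex of $Q(S)$. Let $P(S,S')$ consist of $Q(S)$, $Q(S')$ and a shortest path between them in $G-S$.

Otherwise there are $S_1\subseteq S_2$ of rank at most $2t$ such that $Q_1=Q(S_1)$ and $Q_2=Q(S_2)$ are at distance more than $2k$ in $G-S_1$. For $S$ of rank at most $2t$ put $B^*(S)=B(S\cup S_2)$. This is a large connected subset of both $B(S_1)$ and $B(S_2)$, so it meets $N[Q_1]$ and $N[Q_2]$. Fix a shortest path from $N[Q_1]$ to $N[Q_2]$ in $B^*(S)$, and let $x(S)$ be its first vertex.

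Let $S\subseteq S'$. The paths fixed for $S$ and $S'$ both lie in $B^*(S)$. Together with $Q_2$ they form a connected subset of $G-S_1$ whose only vertices in $N[Q_1]$ are $x(S)$ and $x(S')$. Let $P(S,S')$ be a shortest path from $x(S)$ to $x(S')$ in this subset. By Lemma 3.1 with $O=Q_1$, it has at most $2k-1$ vertices. All of them are therefore within distance $2k$ of $Q_1$ in $G-S_1$. So the path misses $Q_2$ and lies in $B^*(S)$, which avoids $S$. This completes Step 1.

For $S,S'$ of rank at most $t$, put

$$W(S,S')=P(S,S\cup S')\cup P(S',S\cup S').$$

This set is connected, contains $x(S)$ and $x(S')$, and has between $2$ and $L$ vertices. Each of its vertices lies outside $S$ or outside $S'$.

Given a distribution $\pi$ on the atoms, let $S$ and $S'$ be independent, each the union of $t$ independent samples from $\pi$. Let $\lambda_\pi(v)$ be the probability that $v\in W(S,S')$. The total weight of $\lambda_\pi$ is at most $L$.

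*Step 2. There is a $\pi$ such that $\lambda_\pi(F)\le\delta$ for every atom $F$.*

Let $\bar\lambda_\pi=\sum_F\pi(F)\lambda_\pi(F)$, where $\pi(F)$ is the probability of drawing the atom $F$. Following NASH [15], map $\pi$ to the distribution proportional to

$$\pi(F)+\max\{0,\ \lambda_\pi(F)-\bar\lambda_\pi\}.$$

Since $\lambda_\pi$ is a polynomial in $\pi$, this map is continuous. By Brouwer's theorem it has a fixed point $\pi$. Some atom in the support of $\pi$ has $\lambda_\pi(F)\le\bar\lambda_\pi$, so the normalizing factor at the fixed point is one. Hence $\lambda_\pi(F)\le\bar\lambda_\pi$ for all atoms $F$.

Now $\bar\lambda_\pi=\sum_v\lambda_\pi(v)\pi(v)$ is the expectation of $\sum_{v\in W(S,S')}\pi(v)$. By Lemma 3.2, with probability at least $1-2\eta$ both $S$ and $S'$ contain all vertices with $\pi(v)\ge\eta$. In that event every $v\in W(S,S')$ has $\pi(v)<\eta$. Thus $\bar\lambda_\pi\le L\eta+2\eta L=\delta$.

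*Step 3. The contradiction.*

With this $\pi$, draw independent sets $S_1,\dots,S_s$, each a union of $t$ independent samples. Put $W_a=W(S_a,S_{a+1})$, with indices modulo $s$. Cyclically consecutive sets intersect, since $x(S_{a+1})\in W_a\cap W_{a+1}$.

If $a$ and $b$ are distinct and not cyclically consecutive, then $W_a$ and $W_b$ are independent. By Lemma 3.5 the expected number of edges from $W_a$ to $W_b$ is at most $1/(2s^2)$. There are fewer than $s^2$ such pairs, so we can fix an outcome in which none of them is joined by an edge. These pairs are then also disjoint, because each $W_a$ is connected and has at least two vertices.

The connected set $W_1\cup\dots\cup W_{s-1}$ meets $N[W_s]$ in $W_1$ and in $W_{s-1}$, and nowhere else. Take in it a shortest path from $W_1\cap N[W_s]$ to $W_{s-1}\cap N[W_s]$. This path is induced, and its inner vertices lie outside $N[W_s]$.

Label each vertex of the path by the index of one of $W_1,\dots,W_{s-1}$ containing it, giving its ends the labels $1$ and $s-1$. Adjacent vertices have labels differing by at most one. So the path has at least $s-1=2k$ vertices, contrary to Lemma 3.1. □

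Repeated use of balanced separators would let the boundary of a subproblem grow at every level. As in the construction of tree decompositions by ROBERTSON & SEYMOUR [16], we prevent this by balancing the boundary itself. Here the boundary may be huge, and we balance the few columns of $X$ which generate it.

A *region* is a nonempty connected set $D$ such that $N(D)\subseteq\operatorname{cl}(J)$ for some $J\subseteq X$ with $|J|\le2\sigma+2$.

THEOREM 3.7. *Let $D$ be a region containing a row. There is a set $J^+\subseteq X$ with $|J^+|\le3\sigma+3$ such that $N(D)\subseteq\operatorname{cl}(J^+)$ and every component of $D-\operatorname{cl}(J^+)$ is a region with fewer vertices than $D$.*

PROOF. Let $J$ be as in the definition of a region. Apply Lemma 3.6 with $U=J$, and add to the resulting set a column of $X$ which covers a row of $D$. This gives $J_1\subseteq X$ with $|J_1|\le\sigma+1$ such that $\operatorname{cl}(J_1)$ meets $D$ and every component of $G-\operatorname{cl}(J_1)$ contains at most half of $J$. Put $J^+=J\cup J_1$.

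Let $D'$ be a component of $D-\operatorname{cl}(J^+)$. Then $|D'|<|D|$ and $N(D')\subseteq\operatorname{cl}(J^+)$. Let $H$ be the component of $G-\operatorname{cl}(J_1)$ containing $D'$, and put

$$J'=(J\cap H)\cup J_1 .$$

Then $|J'|\le2\sigma+2$. It remains to show that $N(D')\subseteq\operatorname{cl}(J')$. We first observe that

$$N[H]\cap N(J^+)\subseteq N(J'). \tag{3.8}$$

Indeed, let $i$ be a row in the left-hand side with $i\notin N(J_1)$. Then $i\notin\operatorname{cl}(J_1)$, so $i\in H$. Moreover $i$ has a neighbor $j\in J\setminus J_1$. Since $\operatorname{cl}(J_1)\cap X=J_1$, the column $j$ lies in $H$ as well, and so $j\in J'$.

Now let $v\in N(D')$. If $v\in\operatorname{cl}(J_1)$ there is nothing to prove, so assume $v\in H$. As $v\in\operatorname{cl}(J^+)$, there are three possibilities.

1. If $v\in J^+$, then $v\in J\cap H\subseteq J'$.
2. If $v\in N(J^+)$, then $v\in N(J')$ by (3.8).
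3. If $v\in Z(T)$ for a scattered set $T\subseteq N(J^+)$ of size $\tau$, then $T\subseteq N(v)\subseteq N[H]$. Hence $T\subseteq N(J')$ by (3.8).

In each case $v\in\operatorname{cl}(J')$. □

COROLLARY 3.9. *Property* 2.4 *holds with $\kappa=(3\sigma+3)^\tau\,t(\gamma)=k^{O(k^4)}$.*

PROOF. A component of $G$ is a region, with $J=\emptyset$. For a region $D$ containing a row, take $J^+$ from Theorem 3.7, and take $\mathcal P$ for $J^+$ from Lemma 3.3. The guess $g=(J^+,\mathcal P)$ is correct, and $N(D)\subseteq\operatorname{cl}(J^+)\subseteq S(g)$. So a piece of $g$ which meets $D$ lies in a component of $D-\operatorname{cl}(J^+)$. Finally $1/\eta$, $t$ and $\sigma$ are $k^{O(k^2)}$, which gives the bound on $\kappa$. □

Theorem 2.6 is now proved.

We close with an application to chordal graphs. A *sun of order* $\ell\ge3$ is a chordal graph on vertices $u_1,\dots,u_\ell,w_1,\dots,w_\ell$ in which $w_i$ has exactly the neighbors $u_{i-1}$ and $u_i$, with indices modulo $\ell$. The $u_i$ need not form a clique. FARBER [8,9] showed that the chordal graphs without induced suns are the strongly chordal graphs, and solved the weighted domination problem on them. This is the case $k=2$ of the following.

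COROLLARY 3.10. *For fixed $k$ and nonnegative vertex weights, a minimum weight dominating set can be found in polynomial time in chordal graphs without an induced sun of order greater than $k$.*

PROOF. By Theorem 2.6 it suffices to show that a cycle submatrix of order $\ell$ in the closed neighborhood matrix yields an induced sun of order $\ell$. Let $u_1,\dots,u_\ell$ be its rows and $w_1,\dots,w_\ell$ its columns, so that $u_i$ is equal or adjacent to $w_j$ exactly when $j\in\{i,i+1\}$. We use the fact that, in a chordal graph, each edge of a cycle forms a triangle with a third vertex of that cycle.

Suppose that a row vertex equals a column vertex, say $u_i=w_i$. Its only neighbors among the vertices considered are $u_{i-1}$ and $w_{i+1}$. These are distinct and nonadjacent, and the remaining vertices contain a path between them. This contradicts the fact above. So $w_1,u_1,\dots,w_\ell,u_\ell$ is a cycle on $2\ell$ distinct vertices.

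The edge $u_1w_2$ lies in a triangle, so $u_1u_2$ or $w_1w_2$ is an edge. By the symmetry between rows and columns, assume the former. Whenever $u_{i-1}u_i$ is an edge, we may omit $w_i$ from the cycle, and the triangle on $u_iw_{i+1}$ then shows that $u_iu_{i+1}$ is an edge. So the $u_i$ form a cycle.

If two vertices $w_a,w_b$ were adjacent, an arc of this cycle avoiding their common neighbor among the $u_i$, if they have one, would complete the edge $w_aw_b$ to a cycle containing no triangle on that edge. Hence the $w_i$ are pairwise nonadjacent, and we have an induced sun. □

Two questions remain open here. The first is the true growth of the exponent, which Theorems 2.6 and 2.7 place between linear and $k^{O(k^4)}$. The second is whether (1.1) is polynomial when only the long cycle submatrices of odd order are excluded. A positive answer would cover both $\mathcal T_k$ and the balanced matrices.
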